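\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Cc}{\mathcal{C}_c}
\newcommand{\Cs}{\mathcal{C}_s}
\newcommand{\Ccs}{\mathcal{C}_{cs}}
\newcommand{\Lp}{\mathcal{L}_p}
\newcommand{\CL}{\mathcal{CL}}

\title{Stable Closed-loop Maps of Stable, Incrementally Stable Plants:\\
A Short Discrete-time Proof by Loop Shifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizing a feedback law is easier when the stabilizing controllers are indexed by a free stable operator. Galimberti, Furieri and Ferrari-Trecate obtained such a description of all $\ell_p$-stable closed-loop maps for discrete-time nonlinear plants that are strictly causal, $\ell_p$-stable and of finite incremental $\ell_p$-gain. We give a short, self-contained proof of their theorem under the same assumptions, for $1\le p\le\infty$. Its algebraic part is one classical rule, proved in a line: two nested feedback loops around an operator act as one loop whose feedback is their sum. The rule replaces the operator inversions of earlier proofs and the verifications that come with them, leaving a single standard estimate. We also determine the strictly causal plants for which the parametrization holds. They are those whose free response lies in $\ell_p$ and for which an $\ell_p$ perturbation of any input sequence changes the output by an $\ell_p$ sequence.
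\end{abstract}

\section{Introduction}

Many control design methods begin with a description of the controllers that keep a given plant stable. In the linear time-invariant case, these controllers are indexed by a stable transfer matrix \citep{youla}. When the plant is itself stable, the indexing takes the form of Internal Model Control (IMC): the parameter is driven by the difference between the measured output and the output of a plant model \citep{garcia}. System-level and input-output methods use the closed-loop maps as design variables instead \citep{wang,furieri19}.

The nonlinear theory goes back to \citet{desoerliu}; see also \citet{desoerlin} and \citet{anantharam}. For a stable and incrementally stable plant $G$, it pairs a controller $K$ with a parameter $Q$ through
\begin{equation}\label{eq:classical}
Q=K(I-GK)^{-1},\qquad K=Q(I+GQ)^{-1}.
\end{equation}
Stability comes from an observation of \citet{desoerchan}: a disturbance at the plant input can be traded for one of comparable size at the plant output.

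Interest in neural network controllers has brought these results back into use. \citet{ho} characterized the closed-loop maps achievable by nonlinear state feedback, and \citet{furieri24} gave an IMC parametrization in that setting. \citet{barbara} studied contracting and Lipschitz closed loops. For output feedback with input and measurement disturbances, \citet[Theorem~3]{galimberti} parametrized all $\ell_p$-stable closed-loop maps of a strictly causal, $\ell_p$-stable plant with finite incremental gain. That theorem is our subject.

Two routes to it are available. The first, taken by \citet{galimberti}, characterizes achievable maps through an equation involving their inverses. It solves that equation using an auxiliary idempotent operator, and then combines the solution with \eqref{eq:classical}. The second starts directly from \eqref{eq:classical} and is the simplest we know. \citet{meroi} write it out in discrete time, with the roles of plant and controller exchanged. It needs an inversion lemma, a verification that the parameter defined by the inverse gives back the original system, and a computation of the disturbed loop.

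\subsection{Contributions and outline}

We show that the algebra in both routes reduces to one rule. Write $A^H$ for the operator $A$ with feedback $H$ around it. Then
\[
(A^{G})^{H}=A^{G+H}.
\]
The choice $H=-G$ pairs controllers with parameters. The choice $H=G(\cdot+d)-G$ gives the closed-loop formula of \citet{galimberti} for the input disturbance $d$.

The rule is a form of the classical loop-shifting transformation \citep{zames,desoervid}. Viewing feedback as a group action is also well established; see \citet{brockett} and, for Chen--Fliess series, \citet{gray} and \citet{venkatesh}. The one estimate we use is that of \citet{desoerchan}. Our contribution is to derive the whole theorem from these two facts, both of which are proved below.

Section~\ref{sec:loops} sets up the loop and proves the rule. Section~\ref{sec:main} states and proves the main theorem, including uniqueness of the parameter. That proof uses nothing that comes after it. Section~\ref{sec:exact} shows that the properties of the plant used in the proof are also necessary. Sections~\ref{sec:base} and~\ref{sec:achievable} recover the companion results of \citet{galimberti} on base controllers and achievability, except for one uniqueness claim, which is false. The proofs of these additional statements are in the appendices.

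\subsection{Notation}

Fix $p\in[1,\infty]$ and a norm on each $\mathbb{R}^n$. We write $\ell^n$ for the space of all sequences $x=(x_0,x_1,\dots)$ in $\mathbb{R}^n$, and $\ell_p^n$ for the subspace on which the usual norm $\|x\|_p$ is finite. Dimensions are dropped when clear. A pair of sequences is written $(x;z)$, and $x_{t:0}=(x_0,\dots,x_t)$ is empty for $t<0$.

\paragraph{Causality.}
An operator $A$ between sequence spaces is causal, written $A\in\Cc$, if $(Ax)_t$ is a function $A_t(x_{t:0})$. It is strictly causal, written $A\in\Cs$, if $(Ax)_t$ is a function of $x_{t-1:0}$. The class $\Ccs$ consists of the operators $F(w;z)$ whose value at time $t$ is a function of $w_{t:0}$ and $z_{t-1:0}$. For such an $F$, the equation $z=F(w;z)$ reads
\[
z_t=F_t(w_{t:0};z_{t-1:0}),\qquad t=0,1,\dots
\]
We call this equation a \emph{recursion}. It has exactly one solution $z$, which depends causally on $w$.

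\paragraph{Truncation.}
We set $P_Tx=(x_0,\dots,x_T,0,0,\dots)$. As $T\to\infty$, the numbers $\|P_Tx\|_p$ increase to $\|x\|_p\in[0,\infty]$. Every causal $A$ satisfies $P_TA=P_TAP_T$.

\paragraph{Sums and products.}
Operators are added pointwise, and juxtaposition means composition. The identity is $I$. No operator is assumed to be linear or to map $0$ to $0$.

\section{Feedback loops and closed-loop maps}\label{sec:loops}

This section introduces the control loop, the rule for nested loops, and the family of maps that appears in the main theorem.

\subsection{System model}

Throughout the paper, the plant $G:\ell^m\to\ell^r$ is strictly causal. It is connected to a causal controller $K:\ell^r\to\ell^m$ through
\begin{equation}\label{eq:loop}
y=Gu+v,\qquad u=Ky+d,
\end{equation}
where $v$ and $d$ are disturbances. In terms of the controller output $z=u-d$, system \eqref{eq:loop} is equivalent to the recursion
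\begin{equation}\label{eq:zK}
z=K\big(v+G(z+d)\big)
\end{equation}
together with
\begin{equation}\label{eq:readout}
u=z+d,\qquad y=G(z+d)+v.
\end{equation}

\begin{definition}[Closed-loop maps]
The causal operator $(v;d)\mapsto(y;u)$ determined by \eqref{eq:loop} is denoted by $\Phi_{G,K}$. The set of achievable closed-loop maps is $\CL^G=\{\Phi_{G,K}\mid K\in\Cc\}$.
\end{definition}

For any operator $\Psi:(v;d)\mapsto(y;u)$, we write $\Psi^y$ and $\Psi^u$ for its two components.

\subsection{Nested loops}

\begin{definition}[Closing a loop]\label{def:action}
Let $A:\ell^r\to\ell^m$ be causal and $H:\ell^m\to\ell^r$ be strictly causal. The causal operator $A^H:\ell^r\to\ell^m$ sends $w$ to the solution of the recursion $z=A(w+Hz)$. Thus, for all $w$ and $z$,
\begin{equation}\label{eq:action}
z=A^Hw\quad\Longleftrightarrow\quad z=A(w+Hz).
\end{equation}
\end{definition}

\begin{proposition}[Loop shifting]\label{prop:shift}
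For $A\in\Cc$ and $G,H\in\Cs$, one has $A^0=A$ and $(A^G)^H=A^{G+H}$.
\end{proposition}

\begin{proof}
The first identity is immediate. For the second, fix $w$ and $z$ and apply \eqref{eq:action} three times:
\[
z=(A^G)^Hw\iff z=A^G(w+Hz)\iff z=A(w+Hz+Gz)\iff z=A^{G+H}w.\qedhere
\]
\end{proof}

\subsection{Maps generated by a free operator}

\citet{galimberti} associate with each $M\in\Ccs$ the map $(v;d)\mapsto(y;u)$ given by \eqref{eq:readout} and the recursion
\begin{equation}\label{eq:zM}
z=M\big(v+G(z+d)-G(0);\,-z\big).
\end{equation}
For a causal $Q:\ell^r\to\ell^m$, they then choose
\begin{equation}\label{eq:MQ}
M(\beta;\delta)=Q\big(\beta-G(-\delta)+G(0)\big).
\end{equation}
We call the resulting map $\Psi_Q$. For each $d\in\ell^m$, define the strictly causal operator
\[
\Delta_d\,z=G(z+d)-Gz.
\]
Substituting \eqref{eq:MQ} into \eqref{eq:zM} gives $z=Q(v+\Delta_dz)$, while \eqref{eq:zK} reads $z=K(v+Gz+\Delta_dz)$. The two maps of interest are therefore both given by \eqref{eq:readout}, with
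\begin{equation}\label{eq:two}
z=Q^{\Delta_d}v\quad\text{for }\Psi_Q,
\qquad\qquad
z=K^{G+\Delta_d}v\quad\text{for }\Phi_{G,K}.
\end{equation}

\section{Parametrization of the stable closed-loop maps}

We use the same stability notions as \citet{galimberti}.

\begin{definition}[Stability]
A causal operator $A$ is \emph{$\ell_p$-stable}, written $A\in\Lp$, if it maps $\ell_p$ into $\ell_p$. It is \emph{incrementally finite gain (i.f.g.) $\ell_p$-stable} if, for some $\gamma<\infty$,
\[
\|Ax-Ax'\|_p\le\gamma\|x-x'\|_p\qquad\text{for all }x,x'\in\ell_p.
\]
The set of stable achievable closed-loop maps is $\CL^G_p=\CL^G\cap\Lp$.
\end{definition}

\subsection{Stable plants with finite incremental gain}\label{sec:main}

Theorem~3 of \citet{galimberti} is the equality \eqref{eq:main} below. The statement also includes uniqueness and the controller implementation of their Proposition~5.

\begin{theorem}\label{th:main}
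Let $G\in\Cs\cap\Lp$ be i.f.g.\ $\ell_p$-stable. Then
\begin{equation}\label{eq:main}
\CL^G_p=\{\Psi_Q\mid Q\in\Lp\}.
\end{equation}
The map $\Psi_Q$ determines $Q$. The only controller achieving it is $K=Q^{-G}$, that is, the IMC recursion $z=Q(y-Gz)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:shift}, the assignment $K\mapsto Q=K^G$ is a bijection of $\Cc$, with inverse $Q\mapsto Q^{-G}$, and it gives $Q^{\Delta_d}=K^{G+\Delta_d}$ for every $d$. By \eqref{eq:two}, $\Psi_Q=\Phi_{G,K}$. It remains to show that $\Psi_Q$ determines $Q$, and that $\Psi_Q\in\Lp$ if and only if $Q\in\Lp$.

\smallskip\noindent
(1) \emph{Necessity and uniqueness.} Since $\Delta_0=0$, we have $Qv=\Psi_Q^u(v;0)$. Hence $\Psi_Q$ determines $Q$, and $Q$ is stable whenever $\Psi_Q$ is.

\smallskip\noindent
(2) \emph{Sufficiency.} Let $Q\in\Lp$ and $v,d\in\ell_p$. For every $z\in\ell^m$ and every $T$, causality and the incremental gain $\gamma$ of $G$ give
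\begin{equation}\label{eq:estimate}
\|P_T\Delta_dz\|_p\le\|G(P_Tz+d)-G(P_Tz)\|_p\le\gamma\|d\|_p,
\end{equation}
so $\Delta_dz\in\ell_p$. The solution of $z=Q(v+\Delta_dz)$ therefore lies in $\ell_p$. So does $u=z+d$, and so does $y=Gu+v$, because $G\in\Lp$.
\end{proof}

\begin{remark}[Relation with earlier proofs]
The operators $K^G$ and $Q^{-G}$ are those in \eqref{eq:classical}, so $Q$ is the parameter of \citet{desoerliu}. The difference lies in the unknown for which the loop is solved. The inverses in \eqref{eq:classical} solve for the inputs of $K$ and $Q$. These are different signals, and one has to translate between them. Definition~\ref{def:action} solves for the output $z$, which $K$ and $Q$ share, so passing from one to the other only adds a term to the feedback.

Table~\ref{tab:comparison} lists the steps that this removes. For the classical route, it refers to the discrete-time write-up of \citet{meroi}. The saving is in the algebra. The estimate \eqref{eq:estimate} is that of \citet{desoerchan}, with the standard truncation also used by \citet{meroi}. Truncation is needed because $z$ is not yet known to lie in $\ell_p$.
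\end{remark}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients of the three proofs}\label{tab:comparison}
\begin{tabular}{p{3.6cm}|p{4.2cm}p{3.8cm}p{2.5cm}}
\hline
Step & \citet{galimberti} & \citet{meroi}, dual form & This paper\\
\hline
Define the parameter & Inversion lemma & Inversion lemma & Loop with $d=0$\\
Recover the system from its parameter & Time-domain calculation with the inverse & Time-domain calculation with the inverse & Proposition~\ref{prop:shift}\\
Identify the disturbed closed loop & Two achievability theorems and an idempotent operator & Separate loop calculation & Proposition~\ref{prop:shift}\\
Prove stability & Gain estimate & Gain estimate & Gain estimate\\
\hline
\end{tabular}
\end{table}

\subsection{The exact class of plants}\label{sec:exact}

The proof uses the incremental gain only to place $\Delta_dz$ in $\ell_p$. The next result shows that this property cannot be weakened, even if one considers only parameters with continuous components.

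\begin{theorem}\label{th:exact}
For $G\in\Cs$, the following statements are equivalent.
\begin{enumerate}
\item $G(0)\in\ell_p$, and $G(z+d)-Gz\in\ell_p$ for all $z\in\ell^m$ and $d\in\ell_p^m$.
\item $\CL^G_p=\{\Psi_Q\mid Q\in\Lp\}$.
\item $\Psi_Q\in\Lp$ for every $Q\in\Lp$ whose component functions $Q_t$ are continuous.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:exact} contains the proof. Condition~1 resembles the differential boundedness assumptions used with nonlinear coprime factorizations \citep{paice}, but it asks for no uniform bound.

\begin{example}[Two scalar plants]
Let $(Gu)_0=0$ and $(Gu)_t=2^{-t}\sin(u_{t-1}^2)$ for $t\ge1$. Every output lies in $\ell_p$, so condition~1 holds. This plant has no finite incremental gain, because $s\mapsto\sin(s^2)$ is not Lipschitz.

Now take $(Gu)_t=u_{t-1}^2$ for $t\ge1$. This plant belongs to $\Lp$. For $d_t=2^{-t}$ and $z_t=t2^t$, however, $(\Delta_dz)_{t+1}=2t+4^{-t}$ is unbounded. Hence some stable parameter gives an unstable closed loop.
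\end{example}

\subsection{Plants with a base controller}\label{sec:base}

Suppose that a causal controller $K'$ is already in place. Each $Q\in\Cc$ then defines a causal controller $y\mapsto z$ through the recursion
\begin{equation}\label{eq:base}
z=K'y+Q(y-Gz).
\end{equation}
The following statement is Theorem~4 of \citet{galimberti}, without their assumption that $\Phi_{G,K'}$ has finite incremental gain.

\begin{proposition}\label{prop:base}
Let $G\in\Cs$ be i.f.g.\ $\ell_p$-stable, and let $\Phi_{G,K'}\in\Lp$.
\begin{enumerate}
\item For every $Q\in\Lp$, the controller \eqref{eq:base} achieves a map in $\CL^G_p$.
\item If also $K'\in\Lp$, every map in $\CL^G_p$ is achieved by \eqref{eq:base} with some $Q\in\Lp$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:base} contains the proof.

\section{Characterizations of the achievable maps}\label{sec:achievable}

The original proof of Theorem~\ref{th:main} rests on two descriptions of $\CL^G$, Theorems~1 and~2 of \citet{galimberti}. We did not need them, but they also have short proofs. Neither assumes stability. For an operator $\Psi$ on $\ell^r\times\ell^m$, put
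\[
Y(v;d)=\Psi^y(v;d)-v,\qquad Z(v;d)=\Psi^u(v;d)-d.
\]

\begin{proposition}\label{prop:achievable}
Let $G\in\Cs$.
\begin{enumerate}
\item An operator $\Psi$ belongs to $\CL^G$ if and only if
\begin{equation}\label{eq:sls}
Z\in\Ccs,\qquad Y=G\Psi^u,\qquad Z=ZR\,\Psi^y,
\end{equation}
where $Ry=\Psi^{-1}(y;0)$. The first two conditions ensure that $\Psi^{-1}$ exists and is causal. The only controller achieving $\Psi$ is $K=ZR$.
\item As $M$ ranges over $\Ccs$, the maps defined by \eqref{eq:zM} and \eqref{eq:readout} are exactly the elements of $\CL^G$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:achievable} contains the proof.

\begin{remark}[The operator $M$ is not unique]
Theorem~2 of \citet{galimberti} also asserts that the closed-loop map determines $M$. This fails for every plant. Take $M=0$, or take $M(\beta;\delta)=(0,\delta_0,\delta_1,\dots)$. In both cases \eqref{eq:zM} gives $z=0$ for all $v$ and $d$. The main theorem is unaffected, and its parameter $Q$ is unique.
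\end{remark}

\section{Conclusions}

For strictly causal discrete-time plants that are $\ell_p$-stable with finite incremental gain, the parametrization of all stable closed-loop maps follows from the addition rule for nested loops and one estimate. Theorem~\ref{th:exact} shows that the proof uses exactly the properties of the plant that the conclusion requires.

Two limits of the argument should be kept in mind. It relies on every loop being a recursion, so continuous time or direct feedthrough in the plant would call for a separate well-posedness analysis. Also, Theorem~\ref{th:exact} concerns stability in the sense of $\Lp$. It does not identify the plants for which the analogous statement about finite-gain parameters holds.

\appendix

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

\begin{proof}
$(1)\Rightarrow(2)$. For $d\in\ell_p$ we have $Gd=G(0)+\Delta_d(0)\in\ell_p$, so $G\in\Lp$. The proof of Theorem~\ref{th:main} now applies, with condition~1 in place of \eqref{eq:estimate}.

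$(2)\Rightarrow(3)$. This holds because $\CL^G_p\subseteq\Lp$.

$(3)\Rightarrow(1)$. For $Q=0$ we have $\Psi_Q^y(0;d)=Gd$. Hence $G\in\Lp$, and in particular $G(0)\in\ell_p$. Suppose that $\omega^*=\Delta_dz^*\notin\ell_p$ for some $z^*\in\ell^m$ and $d\in\ell_p$. Then $z^*\notin\ell_p$, since $G\in\Lp$. Define a causal operator with continuous components by
\[
(Q\omega)_t=\max\big\{0,\;1-\|P_t(\omega-\omega^*)\|_p\big\}\,z^*_t.
\]
If $\omega\in\ell_p$, then $\omega-\omega^*\notin\ell_p$. Thus $\|P_t(\omega-\omega^*)\|_p\to\infty$, and $Q\omega$ has finite support. This proves $Q\in\Lp$.

On the other hand, $z^*=Q\omega^*=Q(0+\Delta_dz^*)$. By \eqref{eq:two}, $\Psi_Q^u(0;d)=z^*+d\notin\ell_p$, which contradicts condition~3.
\end{proof}

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

\begin{proof}
(1) Let $v,d\in\ell_p$, and let $y$, $u$ and $z=u-d$ be the closed-loop signals under \eqref{eq:base}. The estimate \eqref{eq:estimate} uses only causality and the incremental gain, so $\omega=y-Gz=v+\Delta_dz$ lies in $\ell_p$. Since $y=Gu+v$ and $u=K'y+d+Q\omega$,
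\[
(y;u)=\Phi_{G,K'}(v;\,d+Q\omega)\in\ell_p.
\]

(2) Let $\Psi=\Phi_{G,K}\in\Lp$, and set
\[
Q\omega=\Psi^u(\omega;0)-K'\Psi^y(\omega;0).
\]
Then $Q\in\Lp$. Given any $y\in\ell^r$, put $z=Ky$ and $\omega=y-Gz$. The pair $(y;z)$ solves \eqref{eq:loop} with disturbances $(\omega;0)$, so $\Psi(\omega;0)=(y;z)$ and $Q\omega=z-K'y$. Thus $Ky$ is the solution of \eqref{eq:base}, and the controller defined by \eqref{eq:base} is $K$.
\end{proof}

\section{Proof of Proposition~\ref{prop:achievable}}\label{app:achievable}

\begin{proof}
(1) By \eqref{eq:zK} and \eqref{eq:readout}, every achievable map satisfies the first two conditions in \eqref{eq:sls}. Let $\Psi$ be any operator satisfying them. Then $Y$ is strictly causal, and $(y;u)=\Psi(v;d)$ reads
\[
v_t=y_t-Y_t(v_{t-1:0};d_{t-1:0}),\qquad d_t=u_t-Z_t(v_{t:0};d_{t-1:0}).
\]
As in \citet{ho} and \citet{galimberti}, these equations determine $v_0,d_0,v_1,d_1,\dots$ in turn. Hence $\Psi$ has a causal inverse, $R$ is causal, and $\Psi^yR=I$.

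The condition $Y=G\Psi^u$ is the plant equation in \eqref{eq:loop}. Since \eqref{eq:loop} has a unique solution, $\Psi=\Phi_{G,K}$ holds if and only if the controller equation $Z=K\Psi^y$ also holds. Composing this equation with $R$ on the right forces $K=ZR$. It therefore has a causal solution $K$ exactly when $Z=ZR\,\Psi^y$, and that solution is unique.

(2) Given $M\in\Ccs$, let $Ky$ be the solution of the recursion $z=M(y-G(0);-z)$. For all $y$ and $z$, this recursion is then equivalent to $z=Ky$. Taking $y=v+G(z+d)$ shows that \eqref{eq:zM} is equivalent to \eqref{eq:zK}, so $M$ generates $\Phi_{G,K}$. Conversely, given $K\in\Cc$, the choice $M(\beta;\delta)=K(\beta+G(0))$ belongs to $\Ccs$ and turns \eqref{eq:zM} into \eqref{eq:zK}.
\end{proof}

\end{document}
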